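\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\Om}{\Omega}
\newcommand{\dO}{\partial\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Kb}{\mathbb K}
\newcommand{\Fb}{\mathbb F}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\title{One illumination pattern suffices in\\ two-photon photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
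We ask what two-photon photoacoustic tomography can recover when the illumination pattern $g$ is fixed and only its intensity $\lambda$ is varied. For a residual set of bounded nonnegative patterns in $H^{1/2}$, which does not depend on the medium, we show that the photon densities generated by $\lambda g$ satisfy no local analytic relation other than those satisfied by all positive solutions. This has two consequences, for every smooth medium in every dimension $n\ge2$. If the medium is known near the boundary, the fluxes generated by the multiples of $g$ determine the whole nonlinear Dirichlet-to-Neumann map. Further, for almost every choice of five intensities, the interior pressure fields determine the diffusion, Gr\"uneisen and both absorption coefficients, up to one unavoidable constant. The latter result has a local form, for which the number five is optimal. The proofs rest on linearizing the equation at its boundary blow-up solution.
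\end{abstract}

\section{Introduction}
Hybrid imaging methods couple two kinds of waves, one of which supplies contrast and the other resolution. In photoacoustic tomography (PAT), absorbed light launches an ultrasound wave. The initial pressure of this wave is found from acoustic measurements, and the optical coefficients are then sought from the pressure \cite{BU}. When absorption is linear, the diffusion, absorption and Gr\"uneisen coefficients cannot all be recovered, however many illuminations are used \cite{BR}.

In two-photon PAT (2P-PAT), part of the absorption is quadratic in the photon density. In the model of \cite{BRZ,RZ}, an illumination $f\ge0$ of a body $\Om\subset\mathbb R^n$ produces the density $u_f\ge0$ solving
\begin{equation}\label{eq:pde}
-\nabla\cdot(D\nabla u)+\sigma u+\mu u^2=0\quad\text{in }\Om,\qquad u=f\quad\text{on }\dO .
\end{equation}
Here $D$ is the diffusion coefficient, and $\sigma,\mu$ are the single-photon and two-photon absorption coefficients. With $\Gamma$ the Gr\"uneisen coefficient, the initial pressure is
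\begin{equation}\label{eq:H}
\Hc_f=\Gamma(\sigma u_f+\mu u_f^2).
\end{equation}

Ren and Zhang \cite{RZ} proved that two ordered illuminations determine $(\sigma,\mu)$ if $D$ and $\Gamma$ are known. Lai, Ren and Zhou \cite{LRZ} recovered $(D,\sigma,\mu)$ for known $\Gamma$, by linearizing at zero intensity along two specially constructed patterns. Gupta, Mishra and Roy \cite{GMR} developed a numerical method for sparse perturbations of known backgrounds of $\sigma$ and $\mu$. Their reconstructions use the illuminations $f=1$ and $f=2$, that is, one pattern at two intensities. In linear PAT the second datum would be redundant. This suggests our question: \emph{how much can be learned by changing only the intensity of one lamp?}

The existing theory leaves three gaps here. First, the one-pattern result of \cite{RZ} requires $D$ and $\Gamma$ to be known, and recovery of all four coefficients is described as impossible in \cite{GMR,LRZ,RZ}. Secondly, it requires the pressure at every depth. Thirdly, the uniqueness theorems for semilinear equations with boundary data \cite{FO,IN,IS,JNS,LLLS} use an infinite-dimensional family of inputs; see the survey \cite{Ren}. Salo and Tzou \cite{ST} reduce the output to a single point, but their inputs still fill an open set in a function space.

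In this article we show that one pattern is enough. We construct a residual set of \emph{universal} patterns $g$, depending only on $\Om$, for which the curve $\lambda\mapsto u_{\lambda g}$ is a uniqueness set for analytic functionals in every medium (Theorems \ref{th:baire} and \ref{th:set}). For media that are known near $\dO$, it follows that the Dirichlet-to-Neumann map on any segment of the ray $\{\lambda g\}$ determines the entire map. If $D$ is known, it therefore determines $\sigma$ and $\mu$ (Theorem \ref{th:calderon}). We also prove that, in every medium, almost any five multiples of $g$ determine all four coefficients from \eqref{eq:H}, up to one constant (Theorem \ref{th:five}). These are uniqueness results, and we make no claim about stability.

The mechanism is saturation. As $\lambda\to\infty$, the density converges to a solution $U$ that is infinite on $\dO$ but finite inside \cite{BM,Keller,Osserman}. The direction from which it arrives at $U$ is linear in $g^{-1/2}$, and is thus governed by the darkest parts of the pattern. A generic pattern has dark spots at infinitely many scales, and these act in turn as $\lambda$ grows. Related ideas include fixed illuminations at several frequencies \cite{Alberti}, the encoding of many inputs in one time-dependent input \cite{KLLY}, and single random inputs \cite{Random}. Large boundary values are used in a different way, for the Monge--Amp\`ere equation, in \cite{CG}.

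Section \ref{sec:problem} sets up the problem. Section \ref{sec:theory} studies the limit of large intensity and constructs universal patterns. The two uniqueness theorems are proved in Section \ref{sec:unique}. Section \ref{sec:examples} gives examples showing their limits, and Section \ref{sec:conclusions} concludes.

\section{A one-pattern problem}\label{sec:problem}
Let $\Om\subset\mathbb R^n$, $n\ge2$, be a bounded connected domain with smooth boundary. A \emph{medium} is a quadruple $(D,\sigma,\mu,\Gamma)$ of positive functions in $C^\infty(\overline\Om)$. For $M\in\mathbb N$, let $\Mc_M$ be the class of media whose coefficients are at least $1/M$ and have $C^4$ norms at most $M$. We write $L=\nabla\cdot D\nabla$. The \emph{patterns} form the complete metric space
\[
\Gc=\{g\in H^{1/2}(\dO):0\le g\le1\}.
\]

For $0\le f\in H^{1/2}\cap L^\infty$, problem \eqref{eq:pde} has a unique bounded nonnegative solution $u_f\in H^1(\Om)$. It is smooth in $\Om$, at most $\|f\|_\infty$, nondecreasing in $f$, and positive unless $f=0$. These facts follow from convex minimization and the maximum principle, as in \cite[Section 2]{RZ}. The difference of two solutions solves a linear equation with the nonnegative potential $\sigma+\mu(u_{f_1}+u_{f_2})$. Hence, on $\Mc_M$,
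\begin{equation}\label{eq:lip}
\|u_{\lambda g_1}-u_{\lambda g_2}\|_{H^1(\Om)}\le C(M,\lambda)\|g_1-g_2\|_{H^{1/2}(\dO)},\qquad g_1,g_2\in\Gc .
\end{equation}
We denote the boundary flux by $\Nc(f)=D\,\partial u_f/\partial\mathbf n\in H^{-1/2}(\dO)$.

We also need analytic dependence on the data. Equation \eqref{eq:pde} says that $u+(\sigma-L)^{-1}(\mu u^2)$ is the solution of the linear problem with datum $f$, where the inverse is taken with zero boundary values. This polynomial map on $L^\infty$ has an invertible derivative at each $u\ge0$. By the analytic implicit function theorem and interior regularity, $\lambda\mapsto u_{\lambda g}$ is real analytic on $(0,\infty)$ with values in $C^m(K)$, for all $m$ and compact $K\subset\Om$. Likewise, let $\omega\Subset\Om$ be a smooth domain and let $C_+(\partial\omega)$ be the open cone of positive continuous functions. The nonnegative solution $u^\omega_v$ in $\omega$ with boundary value $v$ is analytic in $v\in C_+(\partial\omega)$.

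The data have one invariance. If $a>0$ is a constant and $\theta>0$ satisfies $L\theta=0$, then
\begin{equation}\label{eq:gauge}
(\tilde D,\tilde\sigma,\tilde\mu,\tilde\Gamma)=\Big(a\theta^2D,\ a\theta^2\sigma,\ a\theta^3\mu,\ \frac{\Gamma}{a\theta}\Big),\qquad \tilde u=\frac u\theta
\end{equation}
preserves both the equation and the pressure, because $\nabla\cdot(D\theta^2\nabla(u/\theta))=\theta Lu-uL\theta$. The \emph{one-pattern problem} is to recover the medium from $\Hc_{\lambda g}$ or $\Nc(\lambda g)$ with $g$ fixed.

\section{Theory of the one-pattern problem}\label{sec:theory}
In this section we linearize \eqref{eq:pde} at infinite intensity. Fix $d\in C^\infty(\overline\Om)$, positive in $\Om$ and equal to the distance to $\dO$ near $\dO$, and put $\rho=(\mu/6D)^{1/2}d$. All constants are uniform over media in a given class $\Mc_M$.

Let $h\in C^\infty(\dO)$ be positive, and extend it to a smooth positive function on $\overline\Om$. For $0<\ve\le1$, let $u^\ve$ solve \eqref{eq:pde} with $f=(\ve h)^{-2}$. We begin with a uniform version of the classical boundary asymptotics \cite{BM}.

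\begin{lemma}[Saturation]\label{lem:sat}
With $\rho_\ve=\rho+\ve h$, we have $|u^\ve-\rho_\ve^{-2}|\le C(M,h)/\rho_\ve$. As $\ve\downarrow0$, $u^\ve$ increases to a solution $U$ in $\Om$ that does not depend on $h$, and
\begin{equation}\label{eq:V}
U=\rho^{-2}+O(d^{-1}),\qquad V:=\sigma+2\mu U=12D\,d^{-2}+O(d^{-1}).
\end{equation}
\end{lemma}
\begin{proof}
Since $6D|\nabla\rho_\ve|^2=\mu+O(\rho_\ve)$, we have
\[
L\rho_\ve^{-2}=\mu\rho_\ve^{-4}+O(\rho_\ve^{-3}),\qquad L\rho_\ve^{-1}=\tfrac13\mu\rho_\ve^{-3}+O(\rho_\ve^{-2}).
\]
Put $W=\sigma+\mu(u^\ve+\rho_\ve^{-2})\ge\mu\rho_\ve^{-2}$. Then $(W-L)(u^\ve-\rho_\ve^{-2})=O(\rho_\ve^{-3})$, and $u^\ve-\rho_\ve^{-2}$ vanishes on $\dO$. For large $C_1$ we have $(W-L)(\rho_\ve^{-1}+C_1)\ge\frac23\mu\rho_\ve^{-3}$, so the maximum principle gives the estimate. The remaining claims follow from monotonicity in the boundary datum and interior estimates.
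\end{proof}

Next we study the linearized operator $V-L$. The last assertion of the following lemma is an analogue of Mazzeo's unique continuation at infinity \cite{Mazzeo}. We give a direct proof that uses only \eqref{eq:V}.

\begin{lemma}[Adjoint solutions]\label{lem:adj}
Let $\psi\in L^2(\Om)$ be supported in a compact set $K\subset\Om$, and let $G_\psi\in H^1_0(\Om)$ solve $(V-L)G_\psi=\psi$. In a collar $\{d<d_0\}$ we have $G_\psi=d^4b$, where
\[
\|b\|_{C^\alpha}+\sup d^{1-\alpha}|\nabla b|\le C\|\psi\|_{L^2}.
\]
Here $\alpha\in(0,1)$ depends only on $\Om$, and $d_0,C$ only on $\Om,M,K$. If $b_\psi:=b|_{\dO}$ is zero, then $G_\psi$ vanishes near $\dO$.
\end{lemma}
\begin{proof}
Take $\|\psi\|_{L^2}=1$. By Hardy's inequality and the Lax--Milgram theorem, $G=G_\psi$ exists and $\|G\|_{H^1}\le C$. We have
\begin{equation}\label{eq:powers}
Ld^{\,p}=p(p-1)D\,d^{\,p-2}+O(d^{\,p-1}).
\end{equation}
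Thus $(V-L)(d^4-d^{9/2})=\frac{15}4Dd^{5/2}+O(d^3)$ is positive in a thin collar, which we take disjoint from $K$. Interior estimates bound $G$ on the inner edge of the collar, and comparison gives $|G|\le Cd^4$.

Use normal coordinates $(d,s)$ with $s\in\dO$. Let $m_d$ be the metric induced on the level set of $d$, and $J\,\mathrm dd\,\mathrm dS$ the volume element. Substitute $d=t+C_1t^2$, and denote $\partial_t$ by a prime. If $C_1=C_1(\Om)$ is large, the tensor $A_t=(d')^2m_d^{-1}$ satisfies $A_t'\ge0$ for small $t$. The function $Y=(JD/d')^{1/2}G$ solves
\[
Y''+\dv_s(A_t\nabla_sY)=\big(12t^{-2}+O(t^{-1})\big)Y .
\]
Hence $F=t^{-4}Y$ is a bounded solution of
\begin{equation}\label{eq:F}
F''+\frac8tF'+\dv_s(A_t\nabla_sF)=BF,\qquad |B|\le \frac Ct,\qquad 0<t\le t_0 .
\end{equation}
Interior estimates give $|\nabla F|\le C/t$.

Now regard $t$ as $|\eta|$ with $\eta\in\mathbb R^9$. The left side of \eqref{eq:F} becomes $\Delta_\eta F+\dv_s(A_{|\eta|}\nabla_sF)$. The right side is the $\eta$-divergence of the bounded field $\eta|\eta|^{-9}\int_0^{|\eta|}t^8BF\,\mathrm dt$. By the gradient bound, $F$ is an $H^1$ weak solution across $\{\eta=0\}$. The De Giorgi--Nash estimate \cite[Theorem 8.24]{GT} gives $\|F\|_{C^\alpha}\le C$, after decreasing $t_0$. Interior estimates for $F-F(0,s)$ on the ball of radius $t/2$ about $(t,s)$ then give $|\nabla F|\le Ct^{\alpha-1}$. This proves the bounds on $b$.

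Suppose that $b_\psi=0$, so that $|F|+t|\nabla F|\le Ct^\alpha$. Let $X=e^{-\tau t}\chi(t)F$, where $\tau>0$, $\chi=1$ on $[0,t_0/2]$ and $\chi=0$ near $t_0$. Define
\[
L_\tau X=X''+(8/t+2\tau)X'+(\tau^2+8\tau/t)X+\dv_s(A_t\nabla_sX).
\]
By \eqref{eq:F}, $|tL_\tau X|\le C|X|+Ce^{-\tau t_0/2}$, with $C$ independent of $\tau$. Integration by parts with respect to $\mathrm dt\,\mathrm dS$ gives
\[
\int (L_\tau X)(t^2X'+tX)=\int\Big((6t+2\tau t^2)(X')^2+3\tau X^2+\tfrac12t^2A_t'\nabla_sX\cdot\nabla_sX\Big),
\]
since the boundary terms at $t\downarrow0$ are $O(t^{2\alpha})$. The right side is at least $2\tau\int(t^2(X')^2+X^2)$. The Cauchy--Schwarz inequality now yields $\tau\|X\|_{L^2}\le\|tL_\tau X\|_{L^2}$. So $\|X\|_{L^2}\le Ce^{-\tau t_0/2}$ for large $\tau$, and letting $\tau\to\infty$ gives $F=0$ for $t<t_0/2$.
\end{proof}

For $h\in C(\dO)$, define $\Pc h\in L^2_{\rm loc}(\Om)$ by duality:
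\begin{equation}\label{eq:P}
\int_\Om\psi\,\Pc h\,\mathrm dx=14\int_{\dO}D\,(6D/\mu)^{3/2}\,b_\psi\,h\,\mathrm dS .
\end{equation}
Taking $\psi=(V-L)\varphi$ with $\varphi\in C_c^\infty(\Om)$ shows that $(V-L)\Pc h=0$. By Lemma \ref{lem:adj},
\begin{equation}\label{eq:weak}
\|\Pc h\|_{L^2(K)}\le C(M,K)\|h\|_*,\qquad \|h\|_*:=\sup_{\|b\|_{C^\alpha}\le1}\int_{\dO}hb\,\mathrm dS .
\end{equation}

\begin{proposition}[Linearization at infinite intensity]\label{prop:lin}
For smooth positive $h$ and compact $K\subset\Om$, we have $\ve^{-1}(U-u^\ve)\to\Pc h$ in $L^2(K)$ as $\ve\to0$, uniformly over $\Mc_M$.
\end{proposition}
\begin{proof}
Put $w=U-u^\ve\ge0$ and $\delta=\ve^{2/3}$. Lemma \ref{lem:sat} gives
\begin{equation}\label{eq:match}
w=2\ve h\rho^{-3}\big(1+O(\ve^{1/3})\big)\qquad\text{for }\delta\le d\le2\delta .
\end{equation}
Also $(W-L)w=0$ with $W=\sigma+\mu(U+u^\ve)\ge1/M$. On $\{d\ge\delta\}$ we have $\ve\le d^{3/2}$, so $W\ge12Dd^{-2}-Cd^{-3/2}$ there. By \eqref{eq:powers},
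\[
(W-L)d^{-3}\ge-Cd^{-9/2},\qquad (W-L)d^{-5/2}\ge\tfrac{13}4Dd^{-9/2}-Cd^{-4}.
\]
Choosing first $C_1$ and then $C_2$ large, independently of $\ve$, makes $d^{-3}+C_1d^{-5/2}+C_2$ a supersolution. Therefore $w\le C\ve d^{-3}$ on $\{d\ge\delta\}$.

Let $\chi=\chi_0(d/\delta)$, where $\chi_0$ is smooth, $\chi_0=0$ on $[0,1]$ and $\chi_0=1$ on $[2,\infty)$. Let $\psi$ be supported in $K$ with $\|\psi\|_{L^2}=1$. Testing $(V-L)w=\mu w^2$ against $\chi G_\psi$ gives, for small $\ve$,
\[
\int\psi w=\int\chi G_\psi\,\mu w^2+\int w\,(2D\nabla\chi\cdot\nabla G_\psi+G_\psi L\chi).
\]
The first term on the right is $O(\ve^2/\delta)=O(\ve^{4/3})$. In the second, the bracket is supported where $r=d/\delta\in[1,2]$. By Lemma \ref{lem:adj} it equals
\[
\delta^{-1}d^3\big[Db_\psi\,(8\chi_0'(r)+r\chi_0''(r))+O(\delta^\alpha)\big].
\]
Since $\int(8\chi_0'+r\chi_0'')\,\mathrm dr=7$, \eqref{eq:P} and \eqref{eq:match} give $\ve^{-1}\int\psi w=\int\psi\,\Pc h+O(\ve^{1/3}+\delta^\alpha)$. The error is uniform in $\psi$ and in the medium.
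\end{proof}

Call a smooth domain $\omega\Subset\Om$ \emph{admissible} if every component of $\Om\setminus\overline\omega$ reaches $\dO$. Small balls are admissible, and so is $\{d>r\}$ for small $r$. The next result is proved by the duality method for Runge approximation \cite{Lax}.

\begin{proposition}\label{prop:runge}
If $\omega$ is admissible, then $\{\Pc h|_{\partial\omega}:h\in C(\dO)\}$ is dense in $C(\partial\omega)$.
\end{proposition}
\begin{proof}
Let a measure $\nu$ on $\partial\omega$ annihilate this space. Solve $(V-L)G_0=\nu$ in a neighbourhood of $\overline\omega$, with $G_0\in W^{1,p}$ for some $p>1$. Let $\chi$ be a cutoff supported in that neighbourhood and equal to $1$ near $\overline\omega$. Then $\psi=\nu-(V-L)(\chi G_0)$ lies in $C_c^\infty(\Om)$ and annihilates every $\Pc h$. Hence $b_\psi=0$.

By Lemma \ref{lem:adj}, the solution $G=\chi G_0+G_\psi$ of $(V-L)G=\nu$ vanishes near $\dO$. By interior unique continuation it vanishes in $\Om\setminus\overline\omega$. Thus $G|_\omega\in W_0^{1,p}(\omega)$ solves the homogeneous Dirichlet problem, whose coefficients are smooth and whose potential is positive. So $G=0$ and $\nu=0$.
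\end{proof}

\subsection{Universal patterns}
\begin{definition}
A pattern $g\in\Gc$ is universal if it has the following two properties.
\begin{enumerate}
\item[(i)] It does not vanish almost everywhere on any nonempty open subset of $\dO$.
\item[(ii)] For each positive $h\in C(\dO)$ there are integers $j_k\to\infty$ and positive numbers $\delta_k\to0$ such that, in every medium, $\delta_k^{-1}(U-u_{j_kg})\to\Pc h$ in $L^2_{\rm loc}(\Om)$.
\end{enumerate}
\end{definition}
The functions in (ii) solve linear equations with locally uniformly bounded potentials, so the convergence is also locally uniform. We obtain such patterns by the category argument that is standard for universal families \cite{GE}.

\begin{theorem}\label{th:baire}
The universal patterns contain a dense $G_\delta$ subset of $\Gc$.
\end{theorem}
\begin{proof}
Property (i) is a countable intersection of open dense conditions. Let $(h_i)$ be a dense sequence in the positive cone of $C(\dO)$, and let $K_M=\{d\ge1/M\}$. Let $\mathcal O_{i,M}$ consist of those $g\in\Gc$ for which there are an integer $j\ge M$ and $0<\delta<1/M$ with
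\[
\sup_{\Mc_M}\big\|\delta^{-1}(U-u_{jg})-\Pc h_i\big\|_{L^2(K_M)}<1/M .
\]
This set is open by \eqref{eq:lip}. A pattern lying in all these sets satisfies (ii): choose $h_{i_k}\to h$ and use $g\in\mathcal O_{i_k,k}$. It remains to prove that $\mathcal O_{i,M}$ is dense.

Smooth positive patterns are dense in $\Gc$, so fix one, $g_0$. Given $r>0$, partition $\dO$ into finitely many nonempty Borel sets $S_l$ of diameter less than $r$, and choose $s_l\in S_l$. Points have zero $H^1$ capacity in $\mathbb R^n$ for $n\ge2$. Taking traces, we find smooth functions $0\le\chi_l\le1$ on $\dO$ with arbitrarily small $H^{1/2}$ norms, such that $\chi_l=1$ near $s_l$ and the supports are disjoint and lie within distance $r$ of $s_l$. Then
\[
g=g_0\Big(1-\sum_l a_l\chi_l\Big)
\]
is a smooth positive pattern, as close to $g_0$ as we wish, uniformly in $a_l\in[0,1)$.

As $a_l$ runs over $[0,1)$, the integral of $g^{-1/2}-g_0^{-1/2}\ge0$ over the support of $\chi_l$ increases continuously from $0$ to $\infty$. Given $T>0$, choose $a_l$ so that it equals $T\int_{S_l}h_i$. Then
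\[
\|T^{-1}g^{-1/2}-h_i\|_*\le T^{-1}\|g_0^{-1/2}\|_{L^1}+2r^\alpha\|h_i\|_{L^1}.
\]
By \eqref{eq:weak}, for small $r$ and large $T$ we have $\|T^{-1}\Pc(g^{-1/2})-\Pc h_i\|_{L^2(K_M)}<1/(2M)$ throughout $\Mc_M$. Apply Proposition \ref{prop:lin} with $h=g^{-1/2}$ and $\ve=j^{-1/2}$. It shows that $g\in\mathcal O_{i,M}$, with $j$ large and $\delta=Tj^{-1/2}$.
\end{proof}

We call $I\subset(0,\infty)$ a \emph{sweep} if it contains all large integers or has an accumulation point in $(0,\infty)$. In particular, any interval of arbitrarily weak intensities is a sweep.

\begin{theorem}\label{th:set}
Let $g$ be universal, $I$ a sweep and $\omega$ admissible, and fix any medium. If a real analytic function $\Phi$ on $C_+(\partial\omega)$ satisfies $\Phi(u_{\lambda g}|_{\partial\omega})=0$ for all $\lambda\in I$, then $\Phi\equiv0$.
\end{theorem}
\begin{proof}
By analyticity in $\lambda$, the hypothesis holds for all large integers in either case. Suppose that $\Phi\not\equiv0$. Since the cone is connected, the Taylor series of $\Phi$ at $U|_{\partial\omega}$ has a first nonzero homogeneous term $Q$, of some degree $m\ge0$. For positive $h$, property (ii) gives
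\[
0=\lim_{k\to\infty}(-\delta_k)^{-m}\,\Phi(u_{j_kg}|_{\partial\omega})=Q(\Pc h|_{\partial\omega}).
\]
The right side is a polynomial in $h$ that vanishes on an open cone, so it vanishes for all $h\in C(\dO)$. Proposition \ref{prop:runge} gives $Q=0$, a contradiction.
\end{proof}

\section{Uniqueness results for the one-pattern inverse problem}\label{sec:unique}
\subsection{Data at or near the boundary}
Here we consider media that differ from a known background only away from $\dO$. We first recall the linear uniqueness theorem, due to \cite{SU} for $n\ge3$ and to \cite{Bukhgeim} for $n=2$.

\begin{theorem}\label{th:linear}
Let $q_1,q_2\in C^\infty(\overline\Om)$ agree near $\dO$, and suppose that $0$ is not a Dirichlet eigenvalue of either $-\Delta+q_i$. If the two operators have the same Dirichlet-to-Neumann map, then $q_1=q_2$.
\end{theorem}

\begin{theorem}\label{th:calderon}
Let $g$ be universal and $I$ a sweep. Let two media agree in a tubular collar $\mathcal C=\{0<d<2r\}$. Suppose that one of the following holds for all $\lambda\in I$:
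\begin{enumerate}
\item[(a)] $\Nc(\lambda g)=\tilde\Nc(\lambda g)$ on an open subset of $\dO$ that meets each component of $\dO$;
\item[(b)] $\Hc_{\lambda g}=\tilde\Hc_{\lambda g}$ on an open subset of $\mathcal C$ that meets each component of $\mathcal C$.
\end{enumerate}
Then $\Nc(f)=\tilde\Nc(f)$ for every $0\le f\in H^{1/2}\cap L^\infty$. If moreover $D=\tilde D$, then $\sigma=\tilde\sigma$ and $\mu=\tilde\mu$ in $\Om$.
\end{theorem}
\begin{proof}
In $\mathcal C$, the difference $u_{\lambda g}-\tilde u_{\lambda g}$ solves a linear equation with bounded potential. In case (a) it has zero Cauchy data on a boundary piece of each component. In case (b) it vanishes on an open subset of each component, because \eqref{eq:H} is strictly increasing in $u\ge0$. By unique continuation it vanishes in $\mathcal C$.

As in \cite{AU}, we pass to the inner domain $\omega=\{d>r\}$. For $x\in\omega\cap\mathcal C$, apply Theorem \ref{th:set} to $\Phi(v)=u_v^\omega(x)-\tilde u_v^\omega(x)$. We obtain $u_v^\omega=\tilde u_v^\omega$ in $\omega\cap\mathcal C$ for all positive $v$. Given $f\ne0$, take $v=u_f|_{\partial\omega}$. Replacing $u_f$ by $\tilde u_v^\omega$ inside $\omega$ produces a solution for the second medium, which must be $\tilde u_f$. Hence $u_f=\tilde u_f$ in $\mathcal C$, and $\Nc(f)=\tilde\Nc(f)$.

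The last claim follows by the linearization argument of \cite{IN,IS}. Differentiating at the constant datum $f=\lambda>0$ shows that $\sigma+2\mu u_\lambda-L$ and $\tilde\sigma+2\tilde\mu\tilde u_\lambda-L$ have the same Dirichlet-to-Neumann map. After multiplying solutions by $\sqrt D$, Theorem \ref{th:linear} gives $\sigma+2\mu u_\lambda=\tilde\sigma+2\tilde\mu\tilde u_\lambda$. Letting $\lambda\to0$ gives $\sigma=\tilde\sigma$. Then $u_\lambda/\lambda$ and $\tilde u_\lambda/\lambda$ have the same positive limit, so $\mu=\tilde\mu$.
\end{proof}

\subsection{Five interior data}
We now assume no knowledge of the medium. Introduce
\[
y_0=\frac\sigma2\sqrt{\frac\Gamma\mu},\qquad y=y_0+\sqrt{\Gamma\mu}\;u,\qquad \beta=\log\frac D{\Gamma\mu}.
\]
Then \eqref{eq:pde} and \eqref{eq:H} become
\begin{equation}\label{eq:y}
\Delta y+\nabla\beta\cdot\nabla y=q(y):=q_0+q_1y+q_2y^2,\qquad \Hc=y^2-y_0^2 ,
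\end{equation}
with smooth coefficients $q_i(x)$ and $q_2=\mu/(D\sqrt{\Gamma\mu})$. The function $y_0$ is itself a solution, corresponding to $u=0$. Let $y_j$ correspond to $u_{\lambda_jg}$. We call $\partial^\gamma$ a \emph{free} derivative if $\gamma_1\le1$, including $\gamma=0$. The equation expresses all other derivatives through the free ones.

\begin{lemma}[Generic intensities]\label{lem:generic}
Let $g$ be universal. Fix a medium, a point $x_0\in\Om$, an integer $N$ and a countable field $\Fb\subset\mathbb C$. For almost every $(\lambda_1,\dots,\lambda_N)\in(0,\infty)^N$, the free derivatives of $y_1,\dots,y_N$ at $x_0$ are algebraically independent over $\Fb$.
\end{lemma}
\begin{proof}
Fix $m$, and let $\omega$ be a small ball about $x_0$. Consider the analytic map sending $v\in C_+(\partial\omega)$ to the free derivatives of $u_v^\omega$ at $x_0$ of order at most $m$. Its differential at $U|_{\partial\omega}$ gives the same derivatives of solutions of $(V-L)\phi=0$ in $\omega$. After rescaling $\omega$ to the unit ball, this equation tends to Laplace's equation as the radius tends to zero. The free derivatives of harmonic polynomials are arbitrary, so the differential is onto for a small radius. The image of the map therefore contains an open set. The same holds for $y$ in place of $u$, by Leibniz's rule.

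By Theorem \ref{th:set}, the monomials in the free derivatives of $y_1$ at $x_0$ are thus linearly independent functions of $\lambda_1$. Consequently, each nonzero polynomial in the free derivatives of $y_1,\dots,y_N$ is a nonzero analytic function of $(\lambda_1,\dots,\lambda_N)$. Its zero set is null, and there are only countably many polynomials over $\Fb$.
\end{proof}

\begin{theorem}\label{th:five}
Let $g$ be universal and fix any medium. Almost every $(\lambda_1,\dots,\lambda_5)\in(0,\infty)^5$ has the following properties.
\begin{enumerate}
\item[(a)] Let $O\subset\Om$ be open and connected. Let $\tilde D,\tilde\sigma,\tilde\mu,\tilde\Gamma$ be smooth and positive on $O$, and let $\tilde u_1,\dots,\tilde u_5\ge0$ be smooth solutions of their equation in $O$. If the corresponding pressures equal $\Hc_{\lambda_1g},\dots,\Hc_{\lambda_5g}$ in $O$, then the coefficients and solutions are related by \eqref{eq:gauge} in $O$, with $L\theta=0$.
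\item[(b)] If a second medium satisfies $\tilde\Hc_{\lambda_jg}=\Hc_{\lambda_jg}$ in $\Om$ for $1\le j\le5$, then it equals $(aD,a\sigma,a\mu,\Gamma/a)$ for a constant $a>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_0$ range over a countable dense subset of $\Om$. Let $\Fb$ be generated by $i$ and the Taylor coefficients of $y_0,\beta,q_0,q_1,q_2$ at these points. Choose intensities for which Lemma \ref{lem:generic} holds at every such point.

In the situation of (a), write $z_j=\tilde y_j$ and $c=z_0^2-y_0^2$. Then
\begin{equation}\label{eq:z}
z_j^2=y_j^2+c,\qquad \Delta z_j+\nabla\tilde\beta\cdot\nabla z_j=\tilde q(z_j),\qquad 0\le j\le5 .
\end{equation}
Fix one of the points $x_0\in O$ and replace all functions by their Taylor series there. We shall show that the series $c$ and $\nabla(\tilde\beta-\beta)$ vanish.

Let $\Kb$ and $k$ be the fraction fields of $\mathbb C[[x-x_0]]$ and $\Fb[[x-x_0]]$, and let $\Dc$ be the ring of differential operators over $\Kb$. Put $\zeta=(1,i,0,\dots,0)$, so that $\zeta\cdot\zeta=0$. In this proof a prime denotes $\zeta\cdot\nabla$. We have
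\begin{equation}\label{eq:indep}
\begin{gathered}
\text{the free derivatives of $y_1,\dots,y_5$ are algebraically independent over $k$,}\\
\text{and so are the series $y_j,y_j',y_j'',\dots$ for $1\le j\le5$.}
\end{gathered}
\end{equation}
Indeed, given a relation among the free derivatives, clear denominators and take the lowest-degree part of its coefficients. This gives a relation over $\Fb$ among the values at $x_0$. For the second claim, $(p_1+ip_2)^m$ is not divisible by $p\cdot p$. So $y_j^{(m)}$ is a nonzero linear form in the free derivatives of $y_j$ of order $m$, plus a polynomial in those of lower order.

Vectors in $\Kb^6$ are indexed by $0,\dots,5$, with standard basis $e_j$ and componentwise powers. The numbers $z_j(x_0)$ are positive and distinct. Hence
\[
\Vc=\spn(z^{-1},1,z,z^2)
\]
has dimension four, and a nonzero vector in $\Vc$ has at most three zero entries. Put
\[
\Theta=\det\big(z^{-1},1,z,z^2,z',(z^{-1})'\big),\qquad \Theta_j=\det\big(z^{-1},1,z,z^2,z',e_j\big).
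\]
We claim that $z'\notin\Vc$. Otherwise $y_jy_j'=y_0y_0'+\sum_{m=1}^3a_m(z_j^m-z_0^m)$ for some $a_m\in\Kb$. The ten series $y_j,y_j'$ would then be algebraic over $k(y_1,\dots,y_5,c,a_1,a_2,a_3)$, contradicting \eqref{eq:indep}.

It follows that \emph{at most one $\Theta_j$ vanishes}. Indeed, $\Theta_j=0$ means $z'\in\Vc+\Kb e_j$, and $(\Vc+\Kb e_j)\cap(\Vc+\Kb e_l)=\Vc$ for $j\ne l$.

\smallskip
\noindent\emph{Step 1: linearization.}
A derivation of the field $\mathbb C$ that vanishes on $\Fb$ acts on series coefficientwise. This defines a derivation of $\Kb$, denoted by a dot, which vanishes on $k$ and commutes with the partial derivatives. The series $\phi_j=\dot y_j$ satisfy
\[
L_j\phi_j:=\big(\Delta+\nabla\beta\cdot\nabla-q_1-2q_2y_j\big)\phi_j=0,\qquad \phi_0=0 .
\]
Every tuple $\phi=(\phi_1,\dots,\phi_5)$ of power series solutions arises in this way. This is because a derivation can be prescribed arbitrarily on algebraically independent numbers and then extended to $\mathbb C$, and a solution is determined by its free derivatives at $x_0$.

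Put $\xi=(\dot c,\dot{\tilde\beta})$, and let $\tilde L_j$ be the analogue of $L_j$ for the second medium. By \eqref{eq:z},
\begin{equation}\label{eq:linz}
\Big(\tilde L_j\Big[\frac{y_j\phi_j+\xi_1/2}{z_j}\Big]+\nabla z_j\cdot\nabla\xi_2\Big)_{j=0}^5\in\spn(1,z,z^2).
\end{equation}
Call a homogeneous linear differential equation over $\Kb$ for $(\phi,\xi)$ \emph{valid} if it holds for every such derivation. Thus \eqref{eq:linz} consists of three valid equations.

If $\sum_j C_j\phi_j=0$ is valid, then $C_j\in\Dc L_j$ for each $j$. To see this, divide $C_j$ by $L_j$, leaving a remainder that contains only free derivatives. The remainder annihilates solutions whose free derivatives at $x_0$ are arbitrary. Clearing denominators and taking lowest-degree parts shows that it is zero.

\smallskip
\noindent\emph{Step 2: there is a valid system $A\xi=B\phi$, with $A,B$ of order at most one, such that $A$ is $2\times2$ and its first-order symbol is invertible at $\zeta$.}
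Apply to \eqref{eq:linz} a linear form $\ell$ that vanishes on $\Vc$. The term $\Delta\xi_1$ cancels, and $\Delta\phi_j$ is removed using $L_j\phi_j=0$. The result is a valid first-order equation whose symbol in $\xi$, at $\zeta$, is the row $\big(\ell((z^{-1})'),\ell(z')\big)$. If $\Theta\ne0$, two independent forms $\ell$ give the required system.

Suppose that $\Theta=0$. Multiplying the $j$th row by $z_j$ and using $zz'=yy'+c'/2$ turns this into
\[
\det\big(1,z,z^2,z^3,yy',z^{-2}yy'\big)+\tfrac12c'\det\big(1,z,z^2,z^3,yy',z^{-2}\big)=0 .
\]
The last determinant equals $\sum_jT_jy_jy_j'$. The cofactors $T_j$ are real series, and they are nonzero because their values at $x_0$ are generalized Vandermonde determinants in distinct positive numbers. If this sum vanished, its real and imaginary parts would vanish. The fifteen series $y_j,\partial_1y_j,\partial_2y_j$ would then be algebraic over the field generated over $k$ by $c$ and thirteen of them, contradicting \eqref{eq:indep}.

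So $c'$ is a rational function of $z,y,y'$. By complex conjugation, $\bar\zeta\cdot\nabla c$ is a rational function of $z,y,\bar\zeta\cdot\nabla y$. Applying the derivations to this identity gives a valid first-order equation with symbol row $(\bar\zeta\cdot\zeta,0)=(2,0)$. We pair it with the equation from a form $\ell$ with $\ell(z')\ne0$.

\smallskip
\noindent\emph{Step 3: high-frequency solutions.}
We work with formal series in the $\Dc$-module $e^{\tau\zeta\cdot x}\Kb((\tau^{-1}))$. Fix $j\in\{1,\dots,5\}$. We have
\[
e^{-\tau\zeta\cdot x}L_je^{\tau\zeta\cdot x}=\tau(2\zeta\cdot\nabla+\beta')+L_j ,
\]
and $\zeta\cdot\nabla$ is onto on power series. So $L_j\phi_j=0$ has a formal solution $\phi_j=e^{\tau\zeta\cdot x}(e^{-\beta/2}+O(\tau^{-1}))$. Take the other components of $\phi$ to be zero. By Step 2, $A\xi=B\phi$ can be solved recursively with $\xi=e^{\tau\zeta\cdot x}O(1)$.

We claim that this pair satisfies every valid equation $S\xi+S_1\phi=0$. We use a standard argument on filtered modules (see \cite{Bjork}). Let $\Dc^2$ denote row vectors, and filter $\Dc^2/\Dc^2A$ by the images $\mathcal F_m$ of the rows of order at most $m$. Let $P\in\Dc$ have order two, with principal symbol the determinant of the symbol of $A$. Cramer's rule gives $P\mathcal F_m\subset\mathcal F_{m+1}$.

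Let $e\in\mathcal F_r$ be the class of $S$. The graded module of $\Dc e$, for the induced filtration, is finitely generated by Hilbert's basis theorem. Hence there is $r_1$ such that, for all $m$, each element of $\mathcal F_m\cap\Dc e$ is the image of $e$ under an operator of order at most $m+r_1$. Apply this to $P^le\in\mathcal F_{r+l}$ with $l>r+r_1$. We obtain an operator $Q=P^l+(\text{lower order})$ with $Qe=0$, that is, $QS=S_2A$ for some row $S_2$.

The equation $(S_2B+QS_1)\phi=0$ is then valid. By Step 1 it holds for our formal $\phi$ as well, so $Q(S\xi+S_1\phi)=0$. The principal symbol of $Q$ is nonzero at $\zeta$, so $Q$ is injective on the formal series. This proves the claim.

Write $\xi_1=2e^{\tau\zeta\cdot x}(e^{-\tilde\beta/2}\kappa_j+O(\tau^{-1}))$ with $\kappa_j\in\Kb$, and put
\[
E=e^{\tilde\beta-\beta},\qquad w_j=E^{1/2}y_j/z_j .
\]
The coefficient of $\tau$ in \eqref{eq:linz} gives
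\begin{equation}\label{eq:key}
w_j'e_j+\kappa_j'z^{-1}+\kappa_j(z^{-1})'\in\spn(1,z,z^2,z'),\qquad 1\le j\le5 .
\end{equation}

\smallskip
\noindent\emph{Step 4: $c=0$.}
Suppose that $c\ne0$. With $Z_j=z_j^2$, we compute
\[
w_j'=\frac{w_jN_j}{2Z_jy_j^2},\qquad N_j=\frac{E'}E\,Z_j(Z_j-c)+cZ_j'-c'Z_j .
\]
By \eqref{eq:key}, $w_j'\Theta_j+\kappa_j\Theta=0$. If $\Theta=0$, then four of the $N_j$ vanish. Four of the $y_j'$ then lie in $k(y_1,\dots,y_5,c,c',E'/E)$, contradicting \eqref{eq:indep}. Thus $\Theta\ne0$, and
\begin{equation}\label{eq:kappa}
\kappa_j=-\frac{w_j\Theta_j}{2Z_jy_j^2\,\Theta}\,N_j .
\end{equation}

Let $X=(Z_0,\dots,Z_5,E)$, and let $k_m$ be the algebraic closure of $k(X,X',\dots,X^{(m)})$ in $\Kb$. Since $c=Z_0-y_0^2$, formula \eqref{eq:kappa} expresses $(\kappa_1,\dots,\kappa_5)$ as a rational function of $X'$ with coefficients in $k_0$. Let $\mathcal J$ be its $5\times7$ Jacobian matrix at $X'$.

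By \eqref{eq:key}, $-\kappa_j'$ is a coordinate of $w_j'e_j$ in the basis $z^{-1},1,z,z^2,z',(z^{-1})'$. Hence $\kappa_j'\in k_1$. Differentiating \eqref{eq:kappa} gives $\mathcal JX''\in k_1^5$, and then $\mathcal JX^{(m)}\in k_{m-1}^5$ for all $m\ge2$. The transcendence degree of $k_m$ over $k_{m-1}$ is thus at most $7-\operatorname{rank}\mathcal J$. By \eqref{eq:indep}, that of $k_m$ over $k$ is at least $5(m+1)$. Letting $m\to\infty$ gives $\operatorname{rank}\mathcal J\le2$.

We now show that the rank is at least three. Consider the directions in which $E'/E$ changes by $a\in\Kb$ and each $Z_l'$ changes by $p(z_l)$, where $p$ is a polynomial over $\Kb$ of degree at most three. Then $z'$ changes by an element of $\Vc$, so every $\Theta_j$ is unchanged. The change of $N_j$ is $\Pi(z_j)$, where
\[
\Pi(t)=at^2(t^2-c)+cp(t)-p(z_0)t^2 .
\]
The map $(a,p)\mapsto\Pi$ is injective. Indeed, $\Pi=0$ forces $a=0$, then $\Pi(z_0)=-y_0^2p(z_0)=0$, and finally $p=0$ because $c\ne0$. So $\Pi$ ranges over all polynomials of degree at most four, and the five values $\Pi(z_1),\dots,\Pi(z_5)$ are arbitrary.

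Restrict to the directions along which the derivative of $\Theta$ vanishes, a subspace of codimension at most one. There the derivative of $\kappa_j$ is a fixed nonzero multiple of $\Theta_j\Pi(z_j)$. At least four $\Theta_j$ are nonzero, so $\operatorname{rank}\mathcal J\ge3$. This contradiction proves that $c=0$.

\smallskip
\noindent\emph{Step 5: conclusion.}
Now $\xi_1=0$ is a valid equation, so $\kappa_j=0$. Also $w_j=E^{1/2}$. By \eqref{eq:key}, the five vectors $E'e_j$ lie in a space of dimension four, so $E'=0$. Since $E$ is real, $\partial_1E=\partial_2E=0$. Permuting $x_2,\dots,x_n$ gives $\nabla E=0$.

We return to functions on $O$. By the density of the points $x_0$, we have $c=0$, and $E$ is a constant $a>0$. Then $z_j=y_j$, and \eqref{eq:y} and \eqref{eq:z} give $\tilde q=q$. Put $\theta=(\tilde\Gamma\tilde\mu/\Gamma\mu)^{1/2}$. The identities $E=a$, $\tilde q_2=q_2$, $z_0=y_0$ and $z_j=y_j$ are exactly \eqref{eq:gauge}. Substituting in the equation for $\tilde u_1$ gives $u_{\lambda_1g}L\theta=0$. This proves (a).

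In case (b), $\theta$ is smooth on $\overline\Om$, and taking traces gives $\theta g=g$. By property (i), $\theta=1$ on $\dO$. The maximum principle gives $\theta\equiv1$.
\end{proof}

\begin{remark}
The constant $a$ is fixed by the value of any one coefficient at one point. There is no conflict with \cite[Theorem 4.1]{RZ}, on which the impossibility statements mentioned in the introduction are based. That theorem says that three combinations of the coefficients, together with one datum, determine all other data. It does not prevent that datum from determining a fourth combination.
\end{remark}

\begin{remark}
If the pattern may depend on the medium, it can be taken smooth and arbitrarily close to $1$ in $C^\infty$. Fix one of the countably many points and polynomials used in Lemma \ref{lem:generic}. The smooth positive $g$ for which that polynomial is not identically zero in the intensities form an open set. This set is nonempty by \eqref{eq:lip}, interior estimates and approximation of a universal pattern. It is dense by analyticity along segments. So Theorem \ref{th:five} holds, in a given medium, for a residual set of smooth positive $g$.
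\end{remark}

\section{Examples}\label{sec:examples}
In test case 1, we show that some hypothesis on the pattern is needed. Let $\Om=\{1<|x|<2\}$, let the coefficients be constant, and take $g=1$. Every $u_{\lambda g}$ is radial. For any smooth positive function $\vartheta$ of $x/|x|$, the medium $(\vartheta D,\vartheta\sigma,\vartheta\mu,\Gamma/\vartheta)$ has the same densities and pressures at all intensities. So Theorem \ref{th:five}(b) fails for this pattern.

In test case 2, we show that five cannot be replaced by four in Theorem \ref{th:five}(a). Take any real analytic medium, a universal pattern and a point $x_0$. The solutions are analytic in $\Om$. For almost every four intensities, Lemma \ref{lem:generic} gives
\[
\det(y^{-1},1,y,y^2,\partial_1y)(x_0)\ne0,\qquad y=(y_0,\dots,y_4).
\]
Put $z_j=(y_j^2+c)^{1/2}$. Near $x_0$ and for small $c,\nabla c$, the five differential equations \eqref{eq:z} with $j\le4$ can therefore be solved for $\partial_1^2c$, $\partial_1\tilde\beta$ and $\tilde q_0,\tilde q_1,\tilde q_2$. The first two resulting equations form a Cauchy--Kovalevskaya system for $(c,\tilde\beta)$. Solve it near $x_0$ with data $c=\ve$, $\partial_1c=0$, $\tilde\beta=\beta$ on the hyperplane $x_1=(x_0)_1$. For small $\ve>0$ we have $\tilde q_2(x_0)>0$ by continuity.

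Let $\vartheta$ be a positive local solution of $\Delta\vartheta+\nabla\tilde\beta\cdot\nabla\vartheta=\tilde q_1\vartheta$, and set
\[
\tilde D=e^{\tilde\beta}\vartheta^2,\quad \tilde\sigma=2z_0\tilde q_2\tilde D,\quad \tilde\mu=\vartheta\tilde q_2\tilde D,\quad \tilde\Gamma=\frac{\vartheta^2}{\tilde\mu},\quad \tilde u_j=\frac{z_j-z_0}\vartheta .
\]
These functions are positive near $x_0$, and
\[
\nabla\cdot(\tilde D\nabla\tilde u_j)=e^{\tilde\beta}\vartheta\tilde q_2(z_j^2-z_0^2)=\tilde\sigma\tilde u_j+\tilde\mu\tilde u_j^2=\Hc_{\lambda_jg}/\tilde\Gamma .
\]
So they reproduce the four pressures near $x_0$. They are not of the form \eqref{eq:gauge}, since that transformation preserves $y_0$, whereas $c(x_0)=\ve$.

\section{Conclusions}\label{sec:conclusions}
We have shown that, in 2P-PAT, varying the intensity of one generic pattern can replace varying the pattern itself. One ray of inputs determines the Dirichlet-to-Neumann map of a medium known near its boundary. Almost any five points on that ray determine all four coefficients from interior data, up to a constant.

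Three questions remain open. Our universal patterns are rough: by Propositions \ref{prop:lin} and \ref{prop:runge}, no smooth positive pattern is universal, and we do not know whether one such pattern can still give uniqueness for all media. We have proved that five intensities are necessary only for the local statement. Finally, the proofs give no stability estimates.

\begin{thebibliography}{99}\small
\bibitem{Alberti} G. S. Alberti, On multiple frequency power density measurements, \emph{Inverse Problems} 29 (2013), 115007.
\bibitem{AU} H. Ammari and G. Uhlmann, Reconstruction of the potential from partial Cauchy data for the Schr\"odinger equation, \emph{Indiana Univ. Math. J.} 53 (2004).
\bibitem{BR} G. Bal and K. Ren, Multi-source quantitative photoacoustic tomography in a diffusive regime, \emph{Inverse Problems} 27 (2011), 075003.
\bibitem{BU} G. Bal and G. Uhlmann, Inverse diffusion theory of photoacoustics, \emph{Inverse Problems} 26 (2010), 085010.
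\bibitem{BM} C. Bandle and M. Marcus, ``Large'' solutions of semilinear elliptic equations: existence, uniqueness and asymptotic behaviour, \emph{J. Anal. Math.} 58 (1992).
\bibitem{BRZ} P. Bardsley, K. Ren and R. Zhang, Quantitative photoacoustic imaging of two-photon absorption, \emph{J. Biomed. Opt.} 23 (2018), 016002.
\bibitem{Bjork} J.-E. Bj\"ork, \emph{Rings of Differential Operators}, North-Holland, 1979.
\bibitem{Bukhgeim} A. L. Bukhgeim, Recovering a potential from Cauchy data in the two-dimensional case, \emph{J. Inverse Ill-Posed Probl.} 16 (2008).
\bibitem{CG} C. I. C\^arstea and T. Ghosh, An inverse source problem for the Monge--Amp\`ere equation from large boundary data, arXiv:2606.07064.
\bibitem{FO} A. Feizmohammadi and L. Oksanen, An inverse problem for a semi-linear elliptic equation in Riemannian geometries, \emph{J. Differential Equations} 269 (2020).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
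\bibitem{GE} K.-G. Grosse-Erdmann, Universal families and hypercyclic operators, \emph{Bull. Amer. Math. Soc.} 36 (1999).
\bibitem{GMR} M. Gupta, R. K. Mishra and S. Roy, A sparsity-based nonlinear reconstruction method for two-photon photoacoustic tomography, arXiv:2006.16012.
\bibitem{IN} V. Isakov and A. Nachman, Global uniqueness for a two-dimensional semilinear elliptic inverse problem, \emph{Trans. Amer. Math. Soc.} 347 (1995).
\bibitem{IS} V. Isakov and J. Sylvester, Global uniqueness for a semilinear elliptic inverse problem, \emph{Comm. Pure Appl. Math.} 47 (1994).
\bibitem{JNS} D. Johansson, J. Nurminen and M. Salo, Inverse problems for semilinear elliptic PDE with a general nonlinearity $a(x,u)$, arXiv:2312.12196.
\bibitem{Keller} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957).
\bibitem{KLLY} Y. Kian, Z. Li, Y. Liu and M. Yamamoto, The uniqueness of inverse problems for a fractional equation with a single measurement, \emph{Math. Ann.} 380 (2021).
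\bibitem{LRZ} R.-Y. Lai, K. Ren and T. Zhou, Inverse transport and diffusion problems in photoacoustic imaging with nonlinear absorption, arXiv:2107.08118.
\bibitem{LLLS} M. Lassas, T. Liimatainen, Y.-H. Lin and M. Salo, Inverse problems for elliptic equations with power type nonlinearities, \emph{J. Math. Pures Appl.} 145 (2021).
\bibitem{Lax} P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, \emph{Comm. Pure Appl. Math.} 9 (1956).
\bibitem{Mazzeo} R. Mazzeo, Unique continuation at infinity and embedded eigenvalues for asymptotically hyperbolic manifolds, \emph{Amer. J. Math.} 113 (1991).
\bibitem{Osserman} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957).
\bibitem{Ren} K. Ren, An excursion into inverse problems for nonlinear PDEs, arXiv:2612.44036.
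\bibitem{RZ} K. Ren and R. Zhang, Nonlinear quantitative photoacoustic tomography with two-photon absorption, \emph{SIAM J. Appl. Math.} 78 (2018); arXiv:1608.03581.
\bibitem{ST} M. Salo and L. Tzou, Inverse problems for semilinear elliptic PDE with measurements at a single point, arXiv:2202.05290.
\bibitem{SU} J. Sylvester and G. Uhlmann, A global uniqueness theorem for an inverse boundary value problem, \emph{Ann. of Math.} 125 (1987).
\bibitem{Random} \emph{Inverse problems with a single random measurement}, preprint, arXiv:2612.13517.
\end{thebibliography}
\end{document}
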